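# Sharp Approximation Rates for Recurrent Neural Networks in Width, Depth and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately deep ReLU recurrent neural networks (RNNs) approximate nonlinear state-space systems on long, possibly infinite, sequences. The targets have $m$ states, $d$ inputs, effective memory $\tau$, and a $\gamma$-Hölder transition map, $\gamma>1$, that is non-expansive in the state. With $s=\gamma/(m+d)$, we prove that the optimal uniform error of an RNN of width $W$ and depth $L$ is
$$\max_{1\le k\le\tau}\;k\,\big(W^2L(L+k)\big)^{-s}$$
up to logarithmic factors. This holds for all depths above a constant and all memories up to an explicit power of $W$. The rate has a phase transition at $\gamma=m+d$. Below it, the error at fixed depth grows like $\tau^{1-s}$. Above it, approximation errors do not accumulate in this range. We also give bounds for arbitrarily long memory, and a topological argument shows that the formula cannot hold for all $\tau$.

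## 1 Introduction

Recurrent neural networks process a sequence by updating a hidden state, with the same weights at every step. They are therefore natural models for systems of the form $z_t=\varphi(z_{t-1},x_t)$, and their universality for such systems is classical [9, 24]. The quantitative theory is much less complete than that of feedforward neural networks (FNNs), whose optimal rates in width and depth are known [22, 25, 30].

Jiao, Wang and Yan [16] transferred the feedforward theory to deep RNNs. Up to logarithms, they obtained the optimal rate $(WL)^{-2\gamma/(dt)}$ for arbitrary $\gamma$-Hölder functions of the first $t$ tokens. The exponent vanishes as $t$ grows, and they asked whether the factor $t^4$ in their capacity bound is tight. Their results leave open what an RNN can achieve on a long sequence when the target is itself recurrent.

Time-uniform approximation of stable systems is studied in [5, 12, 13], metric-entropy optimality for fading-memory systems in [27], and statistical rates in [7, 18]. The standard argument replaces $\varphi$ by a network and sums the one-step errors, which multiplies the error by the memory length. If that network is deep, the argument also requires feedback from the last layer to the first, as in [5]. A stacked RNN has no such connection. In the other direction, the "curse of memory" results [20, 28, 29] concern linear networks or assume stability of the approximating network. These works do not determine the cost of memory for an RNN of a given size.

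### 1.1 Contributions

We address two questions.

**Q1.** *How does the best approximation error of an RNN depend jointly on its width, its depth and the memory of the target?*

**Q2.** *Must approximation errors accumulate in proportion to the memory?*

Our results are as follows.

- We prove upper and lower bounds that match up to logarithms in $W$, $L$ and $\tau$, for memories up to an explicit power of $W$ (Theorem 1). The exponent involves the dimension $m+d$ instead of $dt$. To our knowledge, this is the first sharp rate in all three quantities.
- In this range the answer to Q2 is negative. At fixed depth the optimal error is $W^{-2s}\tau^{\max\{1-s,0\}}$, polynomially smaller than the accumulated error $\tau W^{-2s}$.
- For every memory length, a stacked RNN of constant depth attains $\tau W^{-2s}$ up to logarithms. We also prove that memory eventually has a cost, even for networks with unrestricted real weights (Theorem 2).

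### 1.2 Organization

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds of Theorem 1, and Section 5 proves Theorem 2. Section 6 concludes. Auxiliary results are proved in Appendix A.

## 2 Summary of Results

Fix $m,d\in\mathbb N$ and $\gamma>1$, and put
$$D=m+d,\qquad s=\frac\gamma D,\qquad \alpha=\min\{\gamma-1,1\},\qquad \kappa_*=\frac{2s\alpha}{1+\alpha}=\frac{\min\{\gamma,2\gamma-2\}}{D}.$$
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf 1$ for the all-ones vector, and $\sigma(y)=\max\{y,0\}$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $m,d,\gamma$ and the parameters $K,\kappa$ below.

### 2.1 Recurrent neural networks

We use the architecture of [16]. A network $\mathcal N\in\mathcal{RNN}(W,L)$ maps $X=(x_1,x_2,\dots)$ to $\mathcal N(X)_t=Qh^L_t$, where
$$h^0_t=Px_t,\qquad h^l_t=\sigma\big(A_lh^l_{t-1}+B_lh^{l-1}_t+c_l\big)\in\mathbb R^W,\qquad h^l_0=0\quad(1\le l\le L).$$
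The weights are arbitrary real numbers. A network has *size* $(W,L)$ if its width is $O(W)$ and its number of hidden layers is $O(L)$.

RNNs can be composed, which adds their depths, and run in parallel, which adds their widths [16]. A token-wise FNN is an RNN of the same size. A signal is carried through a layer by $y=\sigma(y)-\sigma(-y)$.

A *stream* is a sequence $u=(u_t)_{t\in\mathbb Z}$ with $u_t=0$ for $t\le0$. Its delay by $k$ steps is $(S^ku)_t=u_{t-k}$. The following operations are verified in Appendix A.1. Input and output dimensions are assumed not to exceed the width.

**Proposition 1.**

1. *Delay.* On $\mathbb R^p$-valued streams, $S^k$ is computed by an RNN of size $(p(1+k/l),l)$, for every $l\ge1$.
2. *Late start.* For $\mathcal N\in\mathcal{RNN}(W,L)$ and $k\ge0$, there is $\mathcal N'$ of size $(W,L)$ with $\mathcal N'(S^ku)=S^k\mathcal N(u)$.
3. *Flattening.* If $\mathcal N$ has $L$ layers and uses $U$ neurons in total, then $S^{L-1}\mathcal N$ is computed by a single layer of width $O(U)$.
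4. *Feedback.* Let $F$ be an FNN of width $W$ with $l\le k$ hidden layers, and let $v_t=F(v_{t-k},u_t)$ for $t\ge1$. Then $u\mapsto v$ is computed by an RNN of size $(kW,l)$.

### 2.2 State-space systems

Let $\mathcal H^\gamma(K)$ be the Hölder ball of radius $K$ on $\mathbb R^D$, taken componentwise for vector-valued maps. The norm is the sum of the supremum norms of all derivatives of order at most $r=\lceil\gamma\rceil-1$ and the $(\gamma-r)$-Hölder seminorms of those of order $r$. We fix an integer $K$ that is sufficiently large in terms of $m,d,\gamma$.

**Definition 1 (Target systems).** For $\rho\in[1/2,1]$, let $\mathcal S(\rho)$ consist of all $\varphi:\mathbb R^m\times\mathbb R^d\to\mathbb R^m$ in $\mathcal H^\gamma(K)$ with $\|\partial_z\varphi\|\le\rho$ everywhere. The trajectory driven by $x_1,x_2,\ldots\in[0,1]^d$ is
$$z_0=0,\qquad z_t=\varphi(z_{t-1},x_t).$$

**Definition 2 (Memory and approximation error).** For a sequence length $N$ with $m<N\le\infty$, the effective memory is $\tau=\min\{N,(1-\rho)^{-1}\}$, which we assume finite. The optimal error is
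$$\mathcal E(W,L)=\sup_{\varphi\in\mathcal S(\rho)}\ \inf_{\mathcal N\in\mathcal{RNN}(W,L)}\ \sup_{X}\ \sup_{t\le N}\ \|\mathcal N(X)_t-z_t\|.$$

This covers contractive systems on infinite sequences, as well as systems that never forget ($\rho=1$) on sequences of length $\tau$. The network must output its estimate of $z_t$ at time $t$.

### 2.3 The optimal rate

Define
$$\Psi(W,L,\tau)=\max_{1\le k\le\tau}k\,\big(W^2L(L+k)\big)^{-s}\ \asymp\ \begin{cases}\tau\,\big(W^2L(L+\tau)\big)^{-s},&\gamma\le m+d,\\[2pt] \min\{\tau,L\}\,(WL)^{-2s},&\gamma>m+d.\end{cases}$$

**Theorem 1.** Fix $0<\kappa<\kappa_*$. There are constants $W_0,L_0,c$ such that, whenever $W\ge W_0$, $L\ge L_0$ and $\tau\le W^\kappa$,
$$\Psi(W,L,\tau)\,(\log WL)^{-s}\ \lesssim\ \mathcal E(W,L)\ \lesssim\ \Psi(W,L,\tau)\,(\log WL)^{c}.$$

The formula has a simple interpretation. A token read $k$ steps ago has passed through at most $L+k$ nonlinear operations in succession. In that time the network can read about $L+k$ digits of any of its $W^2L$ weights, so it can evaluate $\varphi$ at this token with error $(W^2L(L+k))^{-s}$. About $k$ tokens have an age of order $k$, and their errors add up.

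Iterating an optimal feedforward approximation of $\varphi$ would give the bound $\tau(WL)^{-2s}$. By Theorem 1, this is the right order for $\tau\le L$ and is too large for longer memories. At fixed depth, up to logarithms,
$$\mathcal E\approx W^{-2s}\tau^{1-s}\quad(\gamma<m+d),\qquad\qquad \mathcal E\approx W^{-2s}\quad(\gamma\ge m+d).$$
In the second case the network follows the system for nearly $W^s$ steps as accurately as it does for a bounded number of steps. For large $\gamma$, this is an arbitrarily high power of the number of neurons. In the first case, the rate for $L\le\tau$ depends on the architecture only through the parameter count $W^2L$.

The use of running time to read digits of weights is known. It underlies the VC-dimension bounds of Koiran and Sontag [19] and the recent approximation theorems [1, 14]. In particular, Huang, Pang and Ye [14] obtain the sharp rate $t^{-\gamma/d}$ for a fixed network that receives one input and then runs for $t$ steps. In our setting a new input arrives and an answer is due at every step. Moreover, each evaluation of $\varphi$ takes place at a state that depends on the previous evaluations. Our network handles this by recomputing its past with increasing accuracy while it runs. Like the constructions in [16, 22, 30], it uses weights of high precision.

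### 2.4 Arbitrarily long memory

**Theorem 2.**

1. For $W\ge W_0$, $L\ge L_0$ and every $\tau$, we have $\mathcal E(W,L)\lesssim\tau\,(W/\log W)^{-2s}$.
2. For all $W,L\ge1$ and $\tau\ge17(2m+1)WL$,
$$\mathcal E(W,L)\gtrsim\min\big\{\tau\,(W^4L^3)^{-s},\ (W^4L^3)^{-1/D}\big\}.$$

Suppose that $\gamma>m+d$ and that $L\ge L_0$ is fixed. If $\tau=W^b$ with $b>2s$, the second part exceeds $W^{-2s}$ by a power of $W$. Thus the error is insensitive to the memory for $b<s$, but not for $b>2s$. In particular, Theorem 1 needs some polynomial restriction on $\tau$.

### 2.5 Capacity and sequence length

The lower bound in Theorem 1 uses the following estimate, proved in Appendix A.4 by the method of [2, 3, 19].

**Proposition 2.** The scalar outputs at time $t$ of the networks in $\mathcal{RNN}(W,L)$ form a class of pseudo-dimension $O\big(W^2L(L+t)\log(2WLt)\big)$.

Consequently, $t^4W^2L^2$ can be replaced by $W^2L(L+t)$ in the covering number bounds of [16]. The pseudo-dimension does grow linearly in $t$ [14, 19].

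## 3 Proof of the Upper Bound in Theorem 1

We first put the system at rest before time one. Choose a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1,2]^d$. Replace $\varphi$ by $\chi(x)\varphi(z,x-\mathbf 1)$, and $x_t$ by $x_t+\mathbf 1$ for $t\ge1$. This preserves the trajectory and the bound $\rho$, and changes the Hölder norm by a constant factor. The streams now satisfy $z_t=\varphi(z_{t-1},x_t)$ for all $t\in\mathbb Z$.

All states lie in $Z=[-K,K]^m$. Put $\Omega=Z\times[0,2]^d$. Let $\mathcal T$ be coordinatewise truncation to $Z$, which is a non-expansive FNN of constant size. Throughout this section, $J$ exceeds a sufficiently large constant.

We use two known facts, valid for integers $n\ge2$ and $l\ge1$.

- **(F1)** [15, Corollary 3.1] A function of bounded $\gamma'$-Hölder norm, $\gamma'>0$, is approximated uniformly on a fixed cube in $\mathbb R^D$ with error $O(n^{-2\gamma'/D})$ by an FNN of size $(n\log n,1)$.
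- **(F2)** [22, Lemma 4.2] The product of two numbers in a fixed bounded interval is approximated with error $O(n^{-l})$ by an FNN of size $(n,l)$.

By (F1), an FNN $\hat A$ of size $(J\log J,1)$ approximates $\partial_z\varphi$ on $\Omega$ within $\varepsilon'\asymp J^{-2(\gamma-1)/D}$. Suppose that $\hat\varphi$ approximates $\varphi$ on $\Omega$ within $O(\varepsilon)$. The *linearization at* $(r,x)\in\Omega$ is the affine map
$$\ell(z)=\hat\varphi(r,x)+\hat A(r,x)(z-r).$$
It is $(\rho+\varepsilon')$-Lipschitz. Since $\partial_z\varphi$ is $\alpha$-Hölder,
$$\|\ell(z)-\varphi(z,x)\|\lesssim\varepsilon+\varepsilon'\|z-r\|+\|z-r\|^{1+\alpha}.\tag{1}$$

The next two lemmas are proved in Appendices A.2 and A.3. The first performs $k$ steps of the system in far fewer than $k$ layers. The second exchanges delay for accuracy.

**Lemma 1.** Let $\Phi_k(z,x_1,\dots,x_k)$ be the state reached from $z$ in $k$ steps. For $1\le k\le\log^4J$, there is a $Z$-valued FNN $F_k$ of size $(kJ\log J,\ \log2k)$ such that $\|F_k-\Phi_k\|\lesssim kJ^{-2s}$ on $Z\times[0,2]^{dk}$.

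**Lemma 2.** Let $I,J,q$ be powers of two with $q\le J$, and let $\lambda=\log_2(IJ)$. There is a function $\hat\varphi$ with
$$\sup_\Omega\|\hat\varphi-\varphi\|\lesssim(J^2I^2q)^{-s}$$
such that an RNN of size $(J,\lambda I)$ maps $u$ to the stream $(\hat\varphi(u_t))_{t\ge1}$ delayed by a fixed number $\Delta\lesssim\lambda I(q-1)$ of steps.

Fix a constant $k_0$ such that $F_k$ has at most $k/2$ hidden layers whenever $k_0\le k\le\log^4J$. Lemma 1 has two consequences.

**Lemma 3.** An RNN of size $(J\log J,1)$ computes a $Z$-valued stream $r$ with $\|r_t-z_t\|\lesssim\tau J^{-2s}$ for $t\le N$.

*Proof.* Define $r_t=F_{k_0}(r_{t-k_0},x_{t-k_0+1},\dots,x_t)$ for $t\ge1$. The delay and feedback operations of Proposition 1 give the stated size. Moreover,
$$\|r_t-z_t\|\le\rho^{k_0}\|r_{t-k_0}-z_{t-k_0}\|+CJ^{-2s}.$$
Iterate this inequality and use $\sum_{0\le i<N}\rho^i\le\tau$. ∎

**Lemma 4.** Suppose that an RNN of width $O(J\log J)$ and depth at most $\log^4J$ has a $Z$-valued output $y$ with $\|y_t-z_t\|\le\delta$ for $t\le N$. Then an RNN of size $(J\log^6J,1)$ has error at most $\delta+CJ^{-2s}\log^4J$.

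*Proof.* We may assume that the depth is at least two. Flattening gives one layer of width $O(J\log^5J)$ that computes $S^\Delta y$, where $1\le\Delta\le\log^4J$. Store the last $\Delta$ tokens in this layer, and append the FNN that computes
$$y'_t=F_\Delta(y_{t-\Delta},x_{t-\Delta+1},\dots,x_t).$$
This adds $O(\Delta J\log^2J)$ neurons. Since $\Phi_\Delta$ is non-expansive in the state, it adds $O(\Delta J^{-2s})$ to the error.

If $\Delta<k_0$, the depth is bounded and we stop. Otherwise we flatten again, obtaining $S^{\Delta'}y'$ with $1\le\Delta'\le\Delta/2$, and repeat. The additional neurons and errors are bounded by geometric series. ∎

We now give the main construction.

**Proposition 3.** Fix $0<\kappa'<\kappa_*$. Let $I,J$ be powers of two with $J$ sufficiently large and $\tau\le J^{\kappa'}$, and put $\lambda=\log_2(IJ)$. An RNN of size $(J\log J,\lambda^3I)$ has a $Z$-valued output $y$ with
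$$\|y_t-z_t\|\lesssim\lambda^2\,\Psi(J,I,\tau)\qquad(t\le N).$$

*Proof.* Put
$$j_*=\log_2J,\qquad\varepsilon_j=(J^2I^22^j)^{-s}\quad(0\le j\le j_*),\qquad\eta=(IJ)^{-3s}\le\varepsilon_{j_*}.$$
All estimates below are uniform over the inputs and over $t\le N$.

**Step 1: affine models.** Let $\bar\rho=\rho+1/(2\tau)$. Since $\kappa'<2(\gamma-1)/D$, we have $\rho+\varepsilon'\le\bar\rho$. Considering the cases $\tau=N$ and $\tau=(1-\rho)^{-1}$ separately gives
$$\bar\rho^{\,i}\le2\quad(0\le i\le N),\qquad\sum_{0\le i<N}\bar\rho^{\,i}\le2\tau.\tag{2}$$

For $\eta\le e\le1/\tau$, an *$e$-model* is a stream of $\bar\rho$-Lipschitz affine maps $\ell_t$ such that $\|\ell_t(z_{t-1})-z_t\|\le e$. The maps are represented by their coefficients, and $\ell_t=0$ for $t\le0$. Write $\ell_{t,w}=\ell_t\circ\cdots\circ\ell_{t-w+1}$. Induction gives, for $t\ge1$ and $y\in\mathbb R^m$,
$$\|\ell_{t,w}(y)-z_t\|\le1_{\{w\le t\}}\,\bar\rho^{\,w}\|y-z_{t-w}\|+e\sum_{0\le i<\min\{w,t\}}\bar\rho^{\,i}.\tag{3}$$
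By (2), the last term is at most $2e\min\{w,\tau\}$, and the coefficients of every $\ell_{t,w}$ are bounded by a constant.

Let $w\lesssim\lambda IJ$ be a power of two. Then $\ell_{t,w}$ can be computed from the model within $\eta$ by a network of size $(J,\lambda^2I)$. Indeed, apply $\ell_{t,2v}=\ell_{t,v}\circ\ell_{t-v,v}$ in $O(\lambda)$ rounds. The delays have total length less than $w$, so together they have size $(J,\lambda I)$. Each round amplifies the existing error by a constant factor. It therefore suffices to multiply with error $2^{-C\lambda}$, which costs size $(1,\lambda)$ per round by (F2). Denote the computed map by $\tilde\ell_{t,w}$.

Also by (F2), there is a $Z$-valued FNN $F$ of size $(1,\lambda)$ such that $\|F(y,\ell)-\mathcal T\ell(y)\|\le\eta$ for $y\in Z$ and all affine maps $\ell$ with coefficients in the relevant bounded range.

**Step 2: from a model to a trajectory.** We claim that a network of size $(J,\lambda^2I)$ turns an $e$-model into a $Z$-valued stream $r$ with
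$$\|r_t-z_t\|\le C_1\tau e.\tag{4}$$

If $\lambda\le J$, choose a power of two $w\asymp\lambda$ that exceeds the depth of $F$, and set $r_t=F(r_{t-w},\tilde\ell_{t,w})$. The feedback operation requires width $O(w)=O(J)$. Iterating (3) bounds the error by $(e+C\eta)\sum_{i<t}\bar\rho^{\,i}\lesssim\tau e$.

If $\lambda>J$, then $I>2^J/J\ge\tau$. Choose a sufficiently large power of two $w\asymp\lambda\tau$, and set $r_t=F(0,\tilde\ell_{t,w})$. The first term in (3) vanishes if $\tau=N$. Otherwise it is $O(\exp(-w/(2\tau)))=O(\eta)$. This proves (4).

**Step 3: a hierarchy of delayed models.** Suppose that a $Z$-valued stream $r$ has error at most $\delta$. A *refinement at level $j$* linearizes at $(r_{t-1},x_t)$, using Lemma 2 with $q=2^j$, and then applies Step 2. The constant term of the linearization is computed within $\eta$ by (F2). By (1) and (4), we obtain an $e$-model and a trajectory of error at most $\delta'$, where
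$$e=C_2(\varepsilon_j+\varepsilon'\delta+\delta^{1+\alpha}),\qquad\delta'=C_1\tau e,\qquad C_1,C_2\ge1.$$

Assume that $\delta\le\bar\delta:=C_3\tau J^{-2s}$, where $C_3\ge2C_1C_2$ also exceeds the constant in Lemma 3. Then $\eta\le e\le1/\tau$ for large $J$. Since $\kappa'<\kappa_*$,
$$\tau(\varepsilon'+\bar\delta^{\,\alpha})\lesssim J^{\kappa'-2(\gamma-1)/D}+J^{\kappa'(1+\alpha)-2s\alpha}\longrightarrow0 .$$
Hence, for large $J$,
$$\delta'\le C_1C_2\tau\varepsilon_j+2^{-s-1}\delta\le\bar\delta.\tag{5}$$

Start with the stream of Lemma 3 and refine $O(\lambda)$ times at level $0$. By (5), this gives a model $\ell^0$ and a trajectory $r^0$ with $\delta'\lesssim\tau\varepsilon_0$. Then refine once at each level $j=1,\dots,j_*$, obtaining $\ell^j$ and $r^j$. Since $\varepsilon_{j-1}=2^s\varepsilon_j$, inequality (5) keeps $\delta'/(\tau\varepsilon_j)$ bounded. Thus, uniformly in $j$,
$$\ell^j\text{ is an }O(\varepsilon_j)\text{-model},\qquad\|r^j_t-z_t\|\lesssim\tau\varepsilon_j.\tag{6}$$

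We now record when these streams are available. Level $0$ causes no delay. Choose a sufficiently large power of two $\Lambda\asymp\lambda I$, and pad the delay in Lemma 2 at level $j\ge1$ to exactly $\Lambda2^{j-1}$. By the delay and late start operations, the network computes $S^{\Delta_j}\ell^j$ and $S^{\Delta_j}r^j$, where
$$\Delta_j=\Lambda(2^j-1).$$
Every delay needed to align two streams is $O(\lambda IJ)$ and therefore has size $(J,\lambda I)$.

**Step 4: removing the delay.** Put $w_j=\Delta_{j+1}-\Delta_j=\Lambda2^j$. Define streams by $y^{j_*}=r^{j_*}$ and
$$y^j_t=F\big(y^{j+1}_{t-w_j},\ \tilde\ell^{\,j}_{t,w_j}\big)\qquad(t\ge1,\ \ j=j_*-1,\dots,0).$$
The stream $S^{\Delta_j}y^j$ is computed from $S^{\Delta_{j+1}}y^{j+1}$ and $S^{\Delta_j}\ell^j$. Since $\Delta_0=0$, the output $y=y^0$ has no delay.

Let $E_j(t)=\|y^j_t-z_t\|$, which vanishes for $t\le0$. By (3) and (6),
$$E_j(t)\le\bar\rho^{\,w_j}E_{j+1}(t-w_j)+C\min\{w_j,\tau\}\,\varepsilon_j.$$
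When we iterate this inequality, level $j$ contributes only if $\Delta_j<t$. Its coefficient is then $\bar\rho^{\,\Delta_j}\le2$. Therefore
$$E_0(t)\lesssim\sum_{j<j_*}\min\{\Lambda2^j,\tau\}\,\varepsilon_j+\tau\varepsilon_{j_*}.$$

For $k=\min\{I2^j,\tau\}$ we have $I+k\le2I2^j$. Hence the $j$-th summand is
$$\lesssim\lambda k\,\big(J^2I(I+k)\big)^{-s}\lesssim\lambda\Psi(J,I,\tau).$$
Since $\tau\le J^s$, the last term is at most $(JI)^{-2s}\lesssim\Psi(J,I,\tau)$. This proves the error bound.

The network consists of $O(\lambda)$ stages of size $(J\log J,\lambda^2I)$, and it carries $O(\log J)$ streams of bounded dimension between them. Its size is as claimed. ∎

*Proof of the upper bound in Theorem 1.* Put $\kappa'=(\kappa+\kappa_*)/2$ and $\lambda_0=\log_2(WL)$, and fix a large constant $C$. Let $J$ be the largest power of two with $CJ\log^6J\le W$. For $W\ge W_0$ we have $\tau\le J^{\kappa'}$.

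If $L\ge C\lambda_0^3$, apply Proposition 3 with the largest power of two $I$ such that $C\lambda_0^3I\le L$. Otherwise apply it with $I=1$, and use Lemma 4 to reduce the depth to a constant $L_0$.

In both cases the network lies in $\mathcal{RNN}(W,L)$, its error is $O(\lambda_0^4\Psi(J,I,\tau))$, and $WL/(JI)\lesssim\lambda_0^9$. The result follows from
$$\Psi(J,I,\tau)\le\big(WL/(JI)\big)^{2s}\,\Psi(W,L,\tau).\qquad∎$$

## 4 Proof of the Lower Bound in Theorem 1

We construct systems in which a small perturbation of $\varphi$ can be visited repeatedly, so that its effects add up. In this section and the next, we translate the tokens to $[-\frac12,\frac12]^d$. This leaves $\mathcal E$ unchanged. Put $p=2m+1$.

**Lemma 5.** Let $1\le k\le\tau$ and $M=n^D$ with $n\in\mathbb N$. There exist numbers $\mu\in(0,1)$ and $a$ with
$$\mu^k\ge\tfrac3{16},\qquad a\asymp\min\{M^{-s},\,M^{-1/D}/k\},$$
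systems $\varphi_v\in\mathcal S(\rho)$ indexed by $v\in\{-1,1\}^M$, and blocks $\omega_1,\dots,\omega_M$ of $p$ tokens each, with the following property.

Consider a concatenation of at most $k$ scaled blocks $u\omega_i$, where $u\in[0,1]$ and $i$ may vary from block to block. Call the middle token of each block its *probe*. The trajectory of $\varphi_v$ is
$$z_t=\bar z_t+\xi_t\mathbf 1,\qquad\xi_t=\sum_{\text{probe times }t'\le t}\mu^{t-t'}g_{t'},\tag{7}$$
where $\bar z$ does not depend on $v$ and vanishes at the end of every block. We always have $|g_{t'}|\le a$. If the block containing $t'$ is $u\omega_i$, then $g_{t'}=0$ when $u=0$, and $g_{t'}=av_i$ when $u=1$.

*Proof.* Set $\mu=\rho(1-\frac1{4k})\ge\frac38$. We have $\rho^k\ge\frac14$ and $(1-\frac1{4k})^k\ge\frac34$, so $\mu^k\ge\frac3{16}$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis, and let $\Pi$ be the cyclic shift $\mathbf e_i\mapsto\mathbf e_{i+1}$. Fix a smooth bounded function $\beta$ with bounded derivatives, $|\beta'|\le1$, and $\beta(y)=y$ on $[-2,2]$. Write $x^{(1)}$ for the first coordinate of a token. With $\beta$ applied coordinatewise, define
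$$\varphi_0(z,x)=\mu\Pi\beta(z)+\beta(x^{(1)})\mathbf e_1.$$

Put $b=3^{-m}/8$. Let $\mathcal B$ be the cube $[0,b]^D$ translated by $\frac14$ in the coordinate $x^{(1)}$. Divide it into $M$ cubes of side $h=b/n$ with centers $\zeta_i$. Fix a smooth $\vartheta:\mathbb R^D\to[0,1]$, supported in $(-\frac12,\frac12)^D$ and equal to one on $[-\frac14,\frac14]^D$. Set
$$\varphi_v=\varphi_0+a\sum_{i=1}^Mv_i\,\vartheta\Big(\frac{\cdot-\zeta_i}h\Big)\mathbf 1,\qquad a=c_0\min\{h^\gamma,h/k\}.$$
The bumps have disjoint supports, so the Hölder norms are bounded in terms of $m,d,\gamma$. For a small constant $c_0\le\frac14$, we also have $\|\partial_z\varphi_v\|\le\mu+Cc_0/k\le\rho$. Hence $\varphi_v\in\mathcal S(\rho)$.

Write $\zeta_i=(z^*,x^*)$. We define $\omega_i$ through its action on the linear system $\bar z\mapsto\mu\Pi\bar z+x^{(1)}\mathbf e_1$.

- The first $m$ tokens have first coordinates $\mu^{1-l}z^*_l\in[0,\frac18]$, for $l=m,\dots,1$. They steer the state from $0$ to $z^*$.
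- The probe is $x^*$. It leads to a state in $[0,\frac13]^m$.
- Each of the last $m$ tokens has first coordinate $-\mu$ times the current last state coordinate. They return the state to $0$.

All other token coordinates are zero. By linearity, $u\omega_i$ also leads from $0$ to $0$ within $[0,\frac13]^m$.

Only a probe can have $x^{(1)}\ge\frac14$, so only probes meet a bump. Since $\Pi\mathbf 1=\mathbf 1$, induction gives (7), with $|g_{t'}|\le a$ and $|\xi_t|\le ka\le h/4$. In particular, $\beta$ acts as the identity throughout. If $u=1$, the argument of $\varphi_v$ at the probe lies where the $i$-th bump equals one. If $u=0$, it lies outside $\mathcal B$. ∎

*Proof of the lower bound in Theorem 1.* Fix $1\le k\le\tau$. Let $R=\max\{1,\lfloor k/p\rfloor\}$ and $t=(R-1)p+m+1$, so that $t\le N$ and $t\lesssim k$. By Proposition 2, we can choose $M=n^D$ larger than the pseudo-dimension at time $t$, with
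$$M\asymp W^2L(L+k)\log(2WLk).$$

Let $X_i$ consist of $R$ copies of $\omega_i$, stopped at the last probe, which occurs at time $t$. By (7), on this input,
$$v_i\,\xi_t=a\sum_{0\le l<R}\mu^{pl}\ge\tfrac3{16}Ra.$$
Suppose that $\mathcal E(W,L)<\frac3{16}Ra$. Then the first output coordinates of the networks approximating the systems $\varphi_v$ pseudo-shatter $X_1,\dots,X_M$, with thresholds given by the first coordinates of $\bar z_t$. This contradicts the choice of $M$. Therefore
$$\mathcal E(W,L)\gtrsim ka\asymp\min\{kM^{-s},M^{-1/D}\}.$$
Since $k\le W^{2(\gamma-1)/D}\lesssim M^{(\gamma-1)/D}$, the minimum is of order $kM^{-s}$. Also, $\log(2WLk)\lesssim\log WL$. Maximizing over $k$ completes the proof. ∎

## 5 Proof of Theorem 2

The first part is Lemma 3 with $J\log J\asymp W$.

For the second part, we find two inputs that produce the same hidden state but different target states. The Borsuk–Ulam theorem is a standard source of such pairs in approximation theory [8]. We combine it with a counting argument to obtain one target that is hard for every network, from every hidden state.

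Let $U=WL$ and $R=17U$. Apply Lemma 5 with $k=\tau$ and with $M=n^D$ between $C_*W^4L^3$ and $2^DC_*W^4L^3$, where $C_*$ is a large constant.

**Step 1: collisions exist.** Fix network parameters $\theta$, a hidden state $H\in\mathbb R^U$ comprising all layers, and a tuple $\mathbf i=(i_1,\dots,i_R)$ of distinct indices. For $u\in[0,1]^R$, let $G(u)\in\mathbb R^U$ be the hidden state reached from $H$ after reading $u_1\omega_{i_1},\dots,u_R\omega_{i_R}$.

Call $(\mathbf i,u)$ a *collision* if
$$G(u)=G(\mathbf 1-u)$$
and at most $U$ coordinates of $u$ lie in $(0,1)$. Its *pattern* in $\{0,1,*\}^R$ records which coordinates equal $0$, equal $1$, or lie in between.

The $U$-skeleton of the cube is $(U-1)$-connected, and $u\mapsto\mathbf 1-u$ acts freely on it. It therefore admits a continuous equivariant map from the $U$-sphere with the antipodal action [23, Section 5.3]. Compose this map with the continuous map $G$. By the Borsuk–Ulam theorem, every tuple $\mathbf i$ has a collision.

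**Step 2: counting collision types.** The *type* of $(\theta,H)$ is the set of all pairs consisting of a tuple and the pattern of one of its collisions. We claim that the number of types is at most
$$\exp\big(CW^2L\,(U^2+U\log M)\big).\tag{8}$$

Fix a tuple, a pattern, and the activation status of every neuron at every time in the two runs. There are at most $M^R3^R2^{2pRU}$ choices. A collision with these data is a solution of $O(U^2)$ linear equations and strict or weak inequalities in at most $U$ unknowns. The coefficients are polynomials in $(\theta,H)$ of degree $O(U)$.

Homogenize this system with an additional variable that is required to be positive. Its solvability depends only on the signs of the minors of its coefficient matrix, because these signs determine the sign vectors in the column space [6, Chapter 3]. There are $2^{O(U^2)}$ minors, each of degree $O(U^2)$.

The type is thus determined by the signs of $M^R2^{O(U^2)}$ polynomials of degree $O(U^2)$ in $O(W^2L)$ variables. Warren's bound, recalled in Appendix A.4, gives (8).

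**Step 3: one target for all networks.** Say that $v\in\{-1,1\}^M$ *matches* a collision $(\mathbf i,u)$ if $v_{i_l}=2u_l-1$ whenever $u_l\in\{0,1\}$. The set of vectors that match no collision depends only on the type.

By Step 1, this set shatters no $R$ coordinates. By the Sauer–Shelah lemma, it has at most $(M+1)^R$ elements. By (8), the union of these sets over all types has at most
$$\exp\big(CW^4L^3(1+\log C_*)\big)$$
elements, which is less than $2^M$ when $C_*$ is large. Hence some $v$ matches a collision of every pair $(\theta,H)$.

**Step 4: accumulating the error.** Consider $\varphi_v$ and any network. Starting from $H=0$, choose a collision matched by $v$, move to the common final hidden state, and repeat $T=\lfloor\tau/(pR)\rfloor\ge1$ times. Form one input from the successive vectors $u$, and another from the vectors $\mathbf 1-u$. Both inputs have length $TpR\le\tau$, and they produce the same final network output.

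Compare the two final target states using (7). Both have $\bar z=0$. A coordinate $u_l\in\{0,1\}$ contributes at least $\frac3{16}a$ to the difference of the values of $\xi$, because $v$ matches the collision. Every other coordinate contributes at least $-2a$. The difference is therefore at least
$$Ta\big(\tfrac3{16}(R-U)-2U\big)=TaU\gtrsim\tau a.$$
On one of the two inputs, the error is at least half of this amount. Finally, $\tau a\asymp\min\{\tau M^{-s},M^{-1/D}\}$ and $M\asymp W^4L^3$. ∎

## 6 Conclusion

We have identified the optimal approximation rate of deep ReLU RNNs for smooth state-space systems, jointly in width, depth and memory. An optimal network keeps refining its earlier states while it reads new tokens. This makes the error sublinear in the memory, and independent of it at fixed depth once $\gamma\ge m+d$.

The characterization holds up to logarithms and for $\tau\le W^\kappa$ with $\kappa<\kappa_*$. For longer memories our bounds do not match. In particular, for $\gamma>m+d$ and fixed depth, we locate the onset of error accumulation only between $\tau=W^s$ and $\tau=W^{2s}$. The case $\gamma\le1$ and the optimal rate under finite precision are not treated here.

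## Appendix A: Proofs

### A.1 Proof of Proposition 1

*Delay.* In each of $l$ layers, use a shift register of length at most $\lceil k/l\rceil+1$ for the positive and negative parts of each coordinate.

*Late start.* The neuron $n_t=\sigma(n_{t-1}+1)$ equals $t$. A second layer gives $1_{\{t>k\}}=\sigma(n_t-k)-\sigma(n_t-k-1)$. Carry this indicator through the network and replace each bias $c_l$ by $c_l1_{\{t>k\}}$. On the input $S^ku$, the original hidden units remain zero until time $k$ and then reproduce the original run.

*Flattening.* Put $\tilde h^l_t=h^l_{t-l+1}$. The first block is unchanged, and for $l\ge2$,
$$\tilde h^l_t=\sigma\big(A_l\tilde h^l_{t-1}+B_l\tilde h^{l-1}_{t-1}+c_l1_{\{t\ge l\}}\big).$$
The indicators are supplied by a shift register fed by the constant one. All blocks therefore fit into one layer, and $Q\tilde h^L_t=\mathcal N(u)_{t-L+1}$.

*Feedback.* Pad $F$ to exactly $k$ hidden layers and flatten it as above. At time $t-1$, the last block holds the last hidden layer of the evaluation begun at time $t-k$. Thus $v_{t-k}$ is a linear function of the layer's previous state, with the output bias supplied by the indicator $1_{\{t-1\ge k\}}$. Feed this value to the first block through the recurrent matrix. Store $(v_{t-k},u_t)$ in additional neurons, and apply a token-wise copy of $F$ in the following layers. ∎

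### A.2 Proof of Lemma 1

We adapt two ideas from parallel-in-time integration: composition of maps tabulated on a grid [26], and Newton iteration on a whole trajectory [4, 21]. Prefix products are computed by recursive doubling [17], in $O(\log2k)$ rounds of $O(k)$ products each. Here $z_0=z,z_1,\dots,z_k$ denotes the exact trajectory from $z$.

**Step 1: a rough trajectory.** Put $b=\min\{s,1/(6m)\}$, $n=\lceil J^b\rceil$ and $\mathcal G=Z\cap n^{-1}\mathbb Z^m$. Then $|\mathcal G|^3\lesssim J^{1/2}$. The functions
$$\psi_g(y)=\prod_{l=1}^m\sigma(1-n|y_l-g_l|),\qquad g\in\mathcal G,$$
form a partition of unity on $Z$. By (F1) and truncation, a $Z$-valued FNN $\bar\varphi$ of size $(J^{1/2}\log J,1)$ approximates $\varphi$ on $\Omega$ within $O(J^{-s})=O(1/n)$.

Consider the Markov chain $Y_0,\dots,Y_k$ on $\mathcal G$ with initial law $(\psi_g(z))_g$ and transition matrices
$$\Gamma_i(g,g')=\psi_{g'}\big(\bar\varphi(g,x_i)\big).$$
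Almost surely, $\|Y_0-z\|\lesssim1/n$ and $\|Y_i-\varphi(Y_{i-1},x_i)\|\lesssim1/n$. Non-expansiveness gives $\|\mathbb EY_i-z_i\|\lesssim k/n$.

The means $\mathbb EY_i$ are linear functions of the prefix products of the initial law and the matrices $\Gamma_i$. Each doubling round uses $O(k|\mathcal G|^3)$ scalar multiplications. By (F2), each of these, and each product defining a function $\psi_g$, can be performed with size $(J^{1/2},1)$ and error $O(J^{-A})$, for any fixed $A$.

Stochastic matrices have maximum row-sum norm one. In this norm, one round turns an error $e\le1$ into at most $3e+O(|\mathcal G|^2J^{-A})$. The final error is $O(k^2|\mathcal G|^2J^{-A})$, which is negligible for large $A$. After truncation, an FNN of size $(kJ\log J,\log2k)$ therefore produces $r_1,\dots,r_k\in Z$ with
$$\max_i\|r_i-z_i\|\le CkJ^{-b}\le J^{-b/2}.$$

**Step 2: Newton iteration.** Suppose that $r_0=z$ and $\max_i\|r_i-z_i\|\le\delta\le J^{-b/2}$. Let $\ell_i$ be the linearization at $(r_{i-1},x_i)$, where $\hat\varphi$ is given by (F1) with $\varepsilon=J^{-2s}$. Put
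$$r'_i=\mathcal T\big(\ell_i\circ\cdots\circ\ell_1(z)\big).$$
Since $k\le\log^4J$, we have $(1+\varepsilon')^k\le2$. By (1), for a constant $c>0$ and all large $J$,
$$\max_i\|r'_i-z_i\|\le Ck\big(J^{-2s}+\varepsilon'\delta+\delta^{1+\alpha}\big)\le CkJ^{-2s}+J^{-c}\delta.$$
The right-hand side is again at most $J^{-b/2}$.

Every composition of consecutive maps $\ell_i$ has bounded coefficients. Indeed, its linear part has norm at most two, and it sends one exact state to within $O(1)$ of another. Doubling and (F2) thus compute all $r_i'$ with size $(kJ\log J,\log2k)$ and additional error $k^{O(1)}J^{-A}$, which is absorbed in the first term.

After $\lceil2s/c\rceil$ iterations the error is $O(kJ^{-2s})$. Let $F_k$ be the final value of $r_k$. All constants are independent of $k$. ∎

### A.3 Proof of Lemma 2

We use bit extraction [3, 30] and a version of the median argument of [22]. The digits will be extracted by a narrow subnetwork, which can then be spread over time. We describe one component $f$ of $\varphi$; the components are handled in parallel. After an affine change of variables, $\Omega\subset[0,\frac12]^D$.

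Put $B=Iq$, and let $n$ be the largest power of two with $n^D\le J^2IB$. Then $n^{-\gamma}\asymp(J^2I^2q)^{-s}$ and $\log n\lesssim\lambda$.

**Step 1: avoiding cell boundaries.** For $u\in\Omega$, consider the points
$$u+\frac{i}{(2D+1)n}\mathbf 1\in[0,1)^D,\qquad0\le i\le2D.$$
Call a point *good* if each of its coordinates has distance at least $1/((4D+2)n)$ from $n^{-1}\mathbb Z$. Each coordinate excludes at most one shift, so at least $D+1$ of these points are good.

The median of $2D+1$ numbers is an FNN of constant size. It therefore suffices to approximate each of the corresponding translates of $f$ within $O(n^{-\gamma})$ at good points, and to take the median of the results.

**Step 2: a feedforward construction.** The function
$$y\longmapsto\sigma\big((y-\tfrac12)/\zeta+1\big)-\sigma\big((y-\tfrac12)/\zeta\big)$$
equals $1_{\{y\ge1/2\}}$ outside $(\frac12-\zeta,\frac12)$. Thus one binary digit can be removed from a number with constant width and depth. For sufficiently small $\zeta>0$, this is exact for the first $\log_2n$ digits of each coordinate of a good point. It is also exact for all digits of a dyadic number of prescribed length.

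The network has four stages.

1. *Addressing.* Extract the digits of the corner $u^\circ=\lfloor nu\rfloor/n$ and retain $u-u^\circ$. Distribute these digits among four nonnegative integers $g<I$, $i<J$, $j<J$ and $l<B$, which together identify the cell. This is possible because $n^D\le IJ^2B$. The stage has size $(1,\lambda)$.

2. *Lookup.* For each cell, round the Taylor coefficients of order less than $\gamma$ at its corner to precision $n^{-\gamma}$. After adding a fixed offset, they form a record of $b=O(\lambda)$ binary digits. Let the binary expansion of $\theta_{g,i,j}\in[0,1)$ list the records for $l=0,\dots,B-1$, with zeros for unused addresses. With $e_{i'}=\sigma(1-|i-i'|)$, we have
$$\theta_{g,i,j}=\sum_{g'<I}\ \sum_{j'<J}\sigma\Big(\sum_{i'<J}\theta_{g',i',j'}\,e_{i'}-|j-j'|-|g-g'|\Big).$$
Treating one value of $g'$ at a time gives size $(J,I)$.

3. *Decoding.* Extract the $Bb$ digits of $\theta_{g,i,j}$ in order. For a digit $\beta$ of record $l'$, add $\sigma(\beta-|l-l'|)$, multiplied by its place value, to the accumulator of the appropriate coefficient. The stage has size $(1,\lambda B)$.

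4. *Evaluation.* Evaluate the rounded Taylor polynomial at $u-u^\circ$ within $n^{-\gamma}$. By (F2), the stage has size $(1,\lambda)$.

By Taylor's theorem, the error at good points is $O(n^{-\gamma})$.

**Step 3: exchanging depth for delay.** The decoding stages of all components and shifts together have constant width and depth $O(\lambda Iq)$. Divide them into $O(\lambda I)$ segments of $q$ layers, and flatten each segment. Each becomes one layer of width $O(q)=O(J)$ with delay $q-1$. Connect the segments and the remaining stages by the late start operation. The resulting network has size $(J,\lambda I)$ and delay $O(\lambda I(q-1))$. ∎

### A.4 Proof of Proposition 2

We use Warren's bound in the following form [11]: if $n\ge\nu$, then $n$ polynomials of degree at most $g$ in $\nu$ real variables realize at most $(22gn/\nu)^\nu$ sign vectors in $\{-1,0,1\}^n$.

Let $\nu\asymp W^2L$ be the number of parameters, and suppose that $M\ge\nu$ inputs are pseudo-shattered. Group the units of layer $l$ at time $t'\le t$ according to the value of $l+t'$. There are $L+t-1$ groups, each with at most $WL$ units, and each group depends only on earlier ones.

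Once the activations of the earlier groups are fixed on all $M$ inputs, the pre-activations of the next group are polynomials in the parameters of degree at most $L+t+1$. The same holds for the outputs minus their thresholds. Applying Warren's bound $L+t$ times gives
$$2^M\le\big(22(L+t+1)MWL/\nu\big)^{\nu(L+t)}.$$
Hence $y=M/(\nu(L+t))$ satisfies $y\le\log_2\big(22(L+t+1)^2WL\,y\big)$, which implies $y\lesssim\log(2WLt)$. ∎
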